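\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Err}{\mathrm{Err}}
\begin{document}

\title{Liquidation with Limit Orders and Transient Impact:\\ Hidden Convexity, and Rigidity under Power-Law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complete liquidation of $N$ lots with limit orders when each fill has a transient impact on the price. The problem is path-dependent, but we show that a change of clock makes it convex. This holds for a trader with a running inventory penalty, for every execution intensity satisfying a two-sided curvature condition, and for every cost that is convex in the fill times, including square-root impact with power-law decay. The optimal strategy is unique, and the cost of any constraint on the fills is comparable to minus the logarithm of the probability that the optimal strategy meets it. Our main result concerns linear impact with a power-law kernel and no drift. While any fixed fraction of a large order is being executed, the time-averaged distance between the optimal inventory and a deterministic trading curve has an explicit order of magnitude \emph{that does not depend on $N$}. Without impact it is of order $\sqrt N$. Imposing suitable intermediate targets then has a bounded cost per target. For exponential intensities and a finite horizon, we also give the optimal quotes explicitly, including for a CARA trader, and a randomized polynomial-time algorithm for the convex impact models we consider.
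\end{abstract}

\section*{Introduction}

Execution algorithms usually have two layers. A trading curve is computed in the manner of Almgren and Chriss \cite{AC}, and a tactic places orders, many of them passive, in order to follow it. Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT} merged the two layers into one control problem, using the execution model of Avellaneda and Stoikov \cite{AS}, and reduced it to linear differential equations. Bayraktar and Ludkovski \cite{BL} treated a risk-neutral version in parallel. The price of this reduction was the removal of market impact, which is the main reason for having a trading curve. The conclusion of \cite{GLFT} accordingly proposes two extensions: a passive market impact, for instance one triggered by executions, and a general execution intensity.

General intensities were treated by Gu\'eant and Lehalle \cite{GL}, without transient impact. Passive impact has been modeled by Ouazzani Chahdi, Rosenbaum and Szymanski \cite{ORS} and calibrated with a propagator model in \cite{HLS}. On the control side, the closest work is that of Barzykin, Boyce, Neuman and Tuschmann \cite{BBNT}. They obtain explicit quotes for an exponential intensity and a permanent impact, and they also study a transient extension.\footnote{In \cite{BBNT} the impact accrues while an order is posted. Here it is triggered by fills, so neither model contains the other.} Further explicit solutions, with signals, are in \cite{Yu}. These works rest on a Hamilton--Jacobi--Bellman equation with finitely many state variables. With the power-law kernels and concave impact functions used for market orders \cite{Gat,GSS,ABDNT}, the state is the whole list of past fills.

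We address the two extensions together, without dynamic programming. We show that the problem has two different convex structures. When strategies are mixed, the criterion has the same curvature as the entropy, up to constants. When fill times are averaged for a common realization of the order flow, the criterion is convex again, provided that the cost is convex in the fill times. Together these two facts force the law of the optimal fills to behave like a log-concave measure, although we have no formula for it.

This allows us to answer a question at the root of \cite{GLFT}: how much does a trading curve say about optimal passive execution? Without impact, the optimal inventory wanders about $\sqrt N$ lots from any curve, and each intermediate target costs an amount of order $\ln N$. With linear power-law impact, we prove that during any fixed fraction of the execution both quantities stay bounded as $N$ grows, and we find the exact order of the first. The result holds for every intensity in our class, with a deadline, an inventory penalty, or both.

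Several of our tools are classical. Taking the intensity as the control goes back to dynamic pricing \cite{GvR}. The mixture argument is modeled on Csisz\'ar's projection theorem \cite{Cs}. The change of clock is a triangular transport in the sense of Knothe \cite{Kn}, and its use follows McCann's displacement convexity \cite{Mc} and Talagrand's transport inequality \cite{Ta}. For an exponential intensity, the penalized problem is an instance of the Gibbs variational principle (see \cite{BDM}), and with a power-law kernel the optimal fills then form a Riesz gas. Boursier \cite{Bou} proved rigidity and a central limit theorem for that gas on the circle, with the same exponent as here. She uses the comparison of block averages of Bourgade, Erd\H{o}s and Yau \cite{BEY}, which we also borrow. Her results are finer than ours, but they rely on the Gibbs formula and on rotation invariance. Neither is available for a general intensity on a time interval.

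Section 1 describes the model. Section 2 gives the structure of the optimal strategy, and then the explicit quotes in the exponential case. Section 3 contains the results on trading curves. All proofs are in the appendix.

\section{Setup of the model}

A trader must sell $N$ lots before a horizon $T\in(0,+\infty]$. The fill times form a point $\tau$ of
$$\D=\{0<\tau_1<\dots<\tau_N<T\}.$$
We set $\tau_0=0$ and write $q_t=\#\{j:\tau_j>t\}$ for the inventory. The reference price is
$$S_t=S_0+\mu t+\sigma W_t-h\Big(\sum_{\tau_i<t}G(t-\tau_i)\Big),$$
where $G$ is the decay kernel and $h$ is the impact function, with $h(0)=0$. An order posted at $S_t+\delta$ is filled with intensity $\Lambda(\delta)$.

If $\delta_j$ is the quote at the $j$-th fill, the final cash is $X=\sum_j(S_{\tau_j}+\delta_j)$. As in \cite{CJ,BBNT}, the trader maximizes $\E[X-\phi\int q_t^2\,dt]$, where $\phi\ge0$. This amounts to minimizing
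\begin{equation}\label{Phi}
\Phi=\E\Big[C(\tau)-\sum_{j=1}^N\delta_j\Big],
\end{equation}
where
\begin{equation}\label{cost}
C(\tau)=\sum_{j=1}^N h\Big(\sum_{i<j}G(\tau_j-\tau_i)\Big)+\sum_{j=1}^N\big(\phi\,(2(N-j)+1)-\mu\big)\tau_j .
\end{equation}
The CARA criterion of \cite{GLFT} is considered in Section 2.2. We make two assumptions.

\noindent\textbf{Assumption $(\Lambda)$.} $\Lambda$ is a $C^2$ bijection from $\mathbb R$ onto $(0,\infty)$, with $\Lambda'<0$ and $\delta\Lambda(\delta)\to0$ as $\delta\to+\infty$. There are constants $0<\theta\le\Theta$ such that
$$\theta\le\frac{\Lambda}{|\Lambda'|}\Big(2-\frac{\Lambda\Lambda''}{\Lambda'^2}\Big)\le\Theta .$$

This is a uniform version of the condition $\Lambda\Lambda''\le2\Lambda'^2$ of \cite{GL}. The constants $\theta$ and $\Theta$ are prices, and they do not change when $\Lambda$ is multiplied by a constant. For $\Lambda(\delta)=Ae^{-k\delta}$ we can take $\theta=\Theta=1/k$. The assumption also holds for $A_1e^{-k_1\delta}+A_2e^{-k_2\delta}$ with $k_1\le k_2\le5k_1$. It holds as well for any positive $C^2$ shape with $\Lambda'<0$ and $\Lambda\Lambda''<2\Lambda'^2$ that is exponential near $\pm\infty$. It excludes bounded intensities.

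\noindent\textbf{Assumption (C).} $C:\D\to\mathbb R$ is convex, and $C(\tau)\ge2a\tau_N-b$ for some $a>0$ and $b\in\mathbb R$.

Theorem 1 below applies to any such $C$. The usual impact models are covered.

\begin{Proposition}[Convex impact models]
Suppose that $T<\infty$ or $\phi>\mu$. The cost \eqref{cost} satisfies (C) in each of the following cases:
\begin{itemize}
\item[(a)] $h(x)=x$, and $G:(0,\infty)\to[0,\infty)$ is convex and nonincreasing;
\item[(b)] $G:(0,\infty)\to(0,\infty)$ is log-convex and nonincreasing, and $y\mapsto h(e^y)$ is nonnegative, convex and nondecreasing.
\end{itemize}
\end{Proposition}

Case (b) contains every completely monotone kernel combined with $h(x)=x^c$ for any $c>0$. In particular, concave impact gives a cost that is convex in the fill times.

A strategy specifies the intensity of the next fill as a function of time and of the past fills, a zero intensity meaning that no order is posted. The fills are therefore independent of $W$. We identify a strategy with the law $Q$ of $\tau$, which is required to have a density $f$ on $\D$. Conversely, every such law is a strategy. Indeed, let $f_j$ be the density of $(\tau_1,\dots,\tau_j)$, and set
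$$\bar f_j(\tau_1,\dots,\tau_{j-1},t)=\int_t^Tf_j(\tau_1,\dots,\tau_{j-1},u)\,du.$$
Then $Q$ is produced by the quote $\Lambda^{-1}(\lambda(t))$, where $\lambda(t)=(f_j/\bar f_j)(\tau_1,\dots,\tau_{j-1},t)$ for $\tau_{j-1}<t\le\tau_j$.

We call $Q$ admissible, and write $Q\in\Adm$, if $C(\tau)$ and all the $\delta_j$ are integrable. This formulation gives a meaning to compulsory liquidation, which appears in \cite{GLFT} only as the limit of a large terminal penalty.

\section{Optimal quotes}

\subsection{General intensities}

Let $p(x)=\Lambda^{-1}(1/x)$ be the quote for which the mean waiting time is $x$. Let $e_1,\dots,e_N$ be independent standard exponential variables. One may think of $e_j$ as the amount of order flow needed to fill the $j$-th lot.

A \emph{clock} is a family of Borel functions $\tau_j(e_1,\dots,e_j)$, $1\le j\le N$, with two properties:
\begin{itemize}
\item $\tau\in\D$ almost surely;
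\item for almost every $(e_1,\dots,e_{j-1})$, the map $e_j\mapsto\tau_j$ is strictly increasing, and its derivative $x_j$ is positive almost everywhere.
\end{itemize}

\begin{Proposition}[Change of clock]
Every strategy is the law of a clock. Conversely, the law of a clock is a strategy, for which $\delta_j=p(x_j)$. Under $(\Lambda)$ and (C), the clocks with admissible law form a convex set, on which
\begin{equation}\label{clock}
\Phi=\E\Big[C(\tau)-\sum_jp(x_j)\Big]
\end{equation}
is convex.
\end{Proposition}

In these variables the trader no longer controls the noise, and only decides how fast calendar time runs against it.

We write $H(Q|P)=\E_Q\ln\frac{dQ}{dP}$ for the relative entropy, equal to $+\infty$ if $Q$ is not absolutely continuous with respect to $P$.

\begin{Theorem}[Structure of the optimal strategy]
Assume $(\Lambda)$ and (C). Then $\Phi$ has a unique minimizer $P$ in $\Adm$. Let $R(Q)=\Phi(Q)-\Phi(P)$.
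\begin{itemize}
\item[(i)] For every $Q\in\Adm$, we have $R(Q)\ge\theta H(Q|P)$. If $Q$ has a bounded density with respect to $P$, then $Q\in\Adm$ and $R(Q)\le\Theta H(Q|P)$.
\item[(ii)] For every Borel set $B$ with $P(B)>0$,
$$\theta\ln\frac1{P(B)}\le\inf\{R(Q):Q\in\Adm,\ Q(B)=1\}\le\Theta\ln\frac1{P(B)}.$$
\item[(iii)] If $0<t<1$ and $B_0,B_1,B$ are Borel subsets of $\D$ with $(1-t)B_0+tB_1\subset B$, then
$$P(B)\ge\big(P(B_0)^{1-t}P(B_1)^t\big)^{\Theta/\theta}.$$
\item[(iv)] Let $\tau$ and $\tau'$ be clocks of $P$ and of $Q\in\Adm$, and set $z_j=(x_j-x_j')/(x_j+x_j')$. Then
$$\E\Big[C(\tau)+C(\tau')-2C\Big(\frac{\tau+\tau'}2\Big)\Big]+\theta\sum_j\E z_j^2\le R(Q).$$
\end{itemize}
\end{Theorem}

Statement (ii) prices every constraint on the fill times, such as a corridor around a curve or a list of targets, within the factor $\Theta/\theta$. Statement (iii) says that $P$ is log-concave up to an exponent that does not depend on $N$. As for log-concave measures \cite{Bor}, exponential tails follow.

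\begin{Corollary}[Tails]
Under $(\Lambda)$ and (C), let $Y=\|\tau-y\|$, where $\|\cdot\|$ is a seminorm and $y\in\mathbb R^N$. Then, for $u>1$,
$$P\big(Y>4^{\Theta/\theta}\,u\,\E_PY\big)\le3^{-(u+1)/2}.$$
\end{Corollary}

\subsection{Exponential intensities}

In this subsection $\Lambda(\delta)=Ae^{-k\delta}$ and $T<\infty$. Conditioning on the fills shows that a trader with absolute risk aversion $\gamma>0$ maximizes the certainty equivalent
\begin{equation}\label{cara}
-\frac1\gamma\ln\E\exp\Big(\gamma\Big(C(\tau)-\sum_j\delta_j\Big)\Big),
\end{equation}
where $C$ is given by \eqref{cost} with $\phi=\gamma\sigma^2/2$. We set $\xi=\gamma/k$ for this criterion and $\xi=0$ for the maximization of $-\Phi$. Let $\eta=A(1+\xi)^{-(1+1/\xi)}$, read as $A/e$ when $\xi=0$. For $n<N$ and $\tau_n\le t<T$, define
$$Z_n(t;\tau_1,\dots,\tau_n)=\int_{t<\tau_{n+1}<\dots<\tau_N<T}e^{-kC(\tau)}\,d\tau_{n+1}\cdots d\tau_N,$$
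and let $Z_N=e^{-kC}$.

\begin{Theorem}[Explicit quotes and their computation]
Let $\Lambda(\delta)=Ae^{-k\delta}$ and $T<\infty$.
\begin{itemize}
\item[(i)] Let $C$ be continuous and bounded below. For both criteria the optimal value is $\frac1k\ln(\eta^NZ_0(0))$. The optimal quote at time $t\in(\tau_n,T)$, after $n$ fills, is
\begin{equation}\label{quote}
\delta^*=\frac1k\ln\left(\frac A{1+\xi}\,\frac{Z_n(t;\tau_1,\dots,\tau_n)}{Z_{n+1}(t;\tau_1,\dots,\tau_n,t)}\right).
\end{equation}
When $\xi=0$, the optimal law has density $e^{-kC}/Z_0(0)$.
\item[(ii)] Let $C$ be as in Proposition 1, and set
$$\bar V=kN\,h\Big(N\,G\Big(\frac{T-t}{2N+2}\Big)\Big)+k(\phi N^2+2|\mu|N)T.$$
For $\varepsilon,\zeta\in(0,\frac12)$, a randomized algorithm computes \eqref{quote} within $\varepsilon/k$, with probability at least $1-\zeta$. The number of arithmetic operations and of evaluations of $G$ and $h$ is polynomial in $N$, $1/\varepsilon$, $\ln(1/\zeta)$ and $\ln(2+\bar V)$.
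\end{itemize}
\end{Theorem}

Without impact, drift or volatility, the ratio in \eqref{quote} is $(T-t)/(N-n)$. We then recover the limiting quote of \cite[Proposition 5]{GLFT}, which is thus optimal under compulsory liquidation. Statement (ii) applies in particular to square-root impact with power-law decay, and it requires no Markovian approximation of the kernel.

\section{Trading curves under power-law impact}

We return to a general intensity and to the criterion \eqref{Phi}, and we assume that
\begin{equation}\label{pl}
h(x)=x,\qquad G(t)=g\,t^{-s},\qquad g>0,\quad0<s<1,\qquad\mu=0,
\end{equation}
with $T<\infty$ or $\phi>0$. We define a duration $L$ and a number of lots $\omega$ by
$$L^{-1-s}=T^{-1-s}+\frac\phi g,\qquad\omega=\sqrt{\frac{\Theta}{G(L)}}.$$
Neither depends on $N$.

\subsection{Rigidity}

Let $m_n=\E_P\tau_n$ be the mean fill times of the optimal strategy, and let $\bar q_t=\#\{n:m_n>t\}$ be the associated trading curve. Fix $\beta\in(0,1)$. The time at which a fraction $\beta$ of the order is scheduled to be sold is $L_\beta=m_{\lfloor\beta N\rfloor}$. The tracking error with respect to a deterministic measurable curve $y$ is
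$$\Err(y)=\frac1{L_\beta}\int_0^{L_\beta}|q_t-y_t|\,dt .$$

\begin{Theorem}[Rigidity of the optimal inventory]
Assume $(\Lambda)$ and \eqref{pl}, with $T<\infty$ or $\phi>0$. There are $N_0$, depending only on $\beta$, and $c_1,c_2>0$, depending only on $s$, $\beta$ and $\Theta/\theta$, such that the following holds for all $N\ge\max(N_0,\omega^2)$.
\begin{itemize}
\item[(i)] $c_1L\le L_\beta\le c_2L$.
\item[(ii)] $\E_P\,\Err(\bar q)\le c_2\,\omega$, and $P(\Err(\bar q)>u\omega)\le c_2e^{-c_1u}$ for all $u>0$.
\item[(iii)] $\E_P\,\Err(y)\ge c_1\,\omega$ for every deterministic curve $y$.
\end{itemize}
\end{Theorem}

The criterion contains no reference curve and no tracking penalty. The trader nevertheless adjusts the quotes so as to cancel almost all the Poisson noise of the fills.

\subsection{The cost of slicing}

Desks cut an order into slices and impose the quantity to be sold in each of them. Theorems 1 and 3 bound the cost of this constraint.

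\begin{Corollary}[Bounded cost per slice]
Under the assumptions of Theorem 3, let $M\ge1$. There are times $t_1<\dots<t_M$ in $(0,L_\beta)$ with spacing $L_\beta/M$, integers $y_1,\dots,y_M$, and a strategy $Q\in\Adm$ such that $q_{t_i}=y_i$ for all $i$, $Q$-almost surely, and
$$R(Q)\le c_3\,\Theta\,M\ln(2+\omega).$$
The constant $c_3$ depends only on $s$, $\beta$ and $\Theta/\theta$.
\end{Corollary}

The strategy $Q$ is the optimal strategy conditioned on meeting the targets. Its quotes within a slice still depend on the earlier fills.

\subsection{Role of the parameters}

The width $\omega$ solves $\omega^2G(L)=\Theta$. It is the quantity whose own impact, measured over the duration of the order, costs as much as the typical margin earned on one lot. For $T=\infty$ we have $\omega^2=\Theta\,g^{-1/(1+s)}\phi^{-s/(1+s)}$, which decreases with impact and with risk aversion. The level of $\Lambda$ plays no role, so the results apply unchanged if liquidity is scaled up with $N$.

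For comparison, take an exponential intensity, $T<\infty$, $\phi=\mu=0$ and no impact. By Theorem 2 the optimal fills are $N$ ordered uniform variables. The inventory is binomial, and the smallest expected tracking error is of order $\sqrt N$. By Theorem 1(ii) and Stirling's formula, any targets at $M$ fixed distinct times in $(0,T)$ cost at least $\frac M{2k}\ln N-O(1)$. A linear permanent impact adds a constant to $C$ and changes none of this. Rigidity therefore comes from the decay of impact. The condition $N\ge\omega^2$ in Theorem 3 says exactly that $\omega$ does not exceed the Poisson scale $\sqrt N$.

\section*{Conclusion}

Liquidation with limit orders remains tractable when the two extensions proposed in \cite{GLFT} are made at once. Under $(\Lambda)$ and (C), the penalized problem is convex after a change of clock, and its optimal law is log-concave up to a fixed exponent. Under linear power-law impact, the optimal inventory follows a deterministic curve with an average error that does not grow with the order. This gives quantitative support to the use of trading curves in passive execution.

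Some questions remain open. Theorem 3 is an average over time, it leaves out the last fraction of the order, and it uses the singularity of the kernel at the origin. We have not proved it for concave impact or for the CARA criterion. The algorithm of Theorem 2 requires an exponential intensity, and we do not know whether one exists under $(\Lambda)$ alone.

\section*{Appendix}

\noindent\textbf{Preliminaries:}

Let $r(\lambda)=\lambda\Lambda^{-1}(\lambda)$ and $r(0)=0$. Assumption $(\Lambda)$ implies that $r$ is continuous on $[0,\infty)$ and that
\begin{equation}\label{r}
\theta\le-\lambda r''(\lambda)\le\Theta .
\end{equation}
In particular $\lambda r'(\lambda)\to0$ as $\lambda\to0$, so that $r(\lambda)-\lambda r'(\lambda)=-\int_0^\lambda ur''(u)\,du$. Since $p(x)=xr(1/x)$, we obtain
\begin{equation}\label{p}
\theta\le xp'(x)\le\Theta,\qquad\theta\le-x^2p''(x)\le\Theta .
\end{equation}

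Write $\lambda_j=\lambda(\tau_j)$, and set $f_0=1$. The variables $-\ln(\bar f_j/f_{j-1})$, evaluated at $\tau$, are standard exponentials, and $\ln f=\sum_j\ln\lambda_j+\sum_j\ln(\bar f_j/f_{j-1})$. The conditional density $f_j/f_{j-1}$ is at most $\lambda_j$, so
$$\E(\ln\lambda_j)^-\le\E\tau_j+\E\big[e^{-\tau_j}f_{j-1}/f_j\big]\le\E\tau_j+1.$$
By \eqref{p}, $\Lambda^{-1}(1)-\delta_j$ lies between $\theta\ln\lambda_j$ and $\Theta\ln\lambda_j$. Hence $\delta_j^+$ is integrable whenever $\E\tau_N<\infty$.

It follows, using only the lower bound in (C), that $Q\in\Adm$ if and only if $\E_QC<\infty$ and $\int f\ln^+f<\infty$. In that case
\begin{equation}\label{ent}
\Ent(Q):=\int f\ln f=\sum_j\E_Q\ln\lambda_j-N .
\end{equation}
The set $\Adm$ is thus convex and stable under bounded changes of density. It contains the uniform law on any closed ball in $\D$.

\medskip\noindent\textbf{Proof of Proposition 1:}

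In case (a), $C$ is a sum of convex functions. In case (b), sums of log-convex functions are log-convex, so $\ln\sum_{i<j}G(\tau_j-\tau_i)$ is convex for $j\ge2$. Its composition with $y\mapsto h(e^y)$ is then convex. In both cases the impact term is nonnegative. The linear term equals $\int(\phi q_t^2-\mu q_t)\,dt$. It is bounded if $T<\infty$, and it is at least $(\phi-\mu)\tau_N$ if $\phi>\mu$.\qed

\medskip\noindent\textbf{Proof of Proposition 2:}

Given a strategy, let $F$ be the conditional distribution function of the $j$-th fill time given the previous ones. Define $\tau_j$ recursively as the quantile of $F$ at level $1-e^{-e_j}$. Since $F$ is continuous, $\tau_j$ is strictly increasing in $e_j$, and $F(\tau_j)=1-e^{-e_j}$. For almost every $e_j$, the monotone function $\tau_j$ is differentiable at $e_j$, and $F$ is differentiable at $\tau_j$, because the law of $\tau_j$ is absolutely continuous. At such a point
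\begin{equation}\label{chain}
F'(\tau_j)\,x_j=e^{-e_j}=1-F(\tau_j).
\end{equation}
Thus $x_j>0$, and we have a clock with the required law.

Conversely, take a clock and fix $e_1,\dots,e_{j-1}$. The image of a Borel set $B$ under the increasing map $e_j\mapsto\tau_j$ has outer measure at least $\int_Bx_j$. Null sets therefore have null preimages, and the law of $\tau_j$ is absolutely continuous. Its distribution function satisfies $F(\tau_j)=1-e^{-e_j}$. By induction, $(e_1,\dots,e_j)$ and $(\tau_1,\dots,\tau_j)$ determine each other almost surely, so $F$ is the conditional distribution function given the previous fills. Equation \eqref{chain} holds again and gives $\lambda_j=1/x_j$, that is, $\delta_j=p(x_j)$.

A convex combination of two clocks is a clock, and its derivative lies between $x_j$ and $x_j'$. Since $p$ is monotone and $C$ is convex and bounded below, admissibility is preserved. Finally, \eqref{clock} is convex because $p$ is concave.\qed

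\medskip\noindent\textbf{Proof of Theorem 1:}

\emph{Mixtures.} For a continuous convex function $\psi$ on $[0,\infty)$, let
$$\Psi_\psi(Q)=\E_Q\int_0^{\tau_N}\psi(\lambda(t))\,dt=\sum_j\int\bar f_j\,\psi(f_j/\bar f_j)\,d\tau_1\cdots d\tau_j .$$
The integrand is taken to be $0$ where $\bar f_j=0$, and $f_j=0$ almost everywhere on that set. Both $f_j$ and $\bar f_j$ are linear in $Q$, and $(u,v)\mapsto v\psi(u/v)$ is convex. Hence $\Psi_\psi$ is convex in $Q$ wherever the integrals converge absolutely.

On $\Adm$ we have $\Phi=\E C+\Psi_{-r}$ and $\Ent=\Psi_{\lambda\ln\lambda}-N$. By \eqref{r}, the functions $-r-\theta\lambda\ln\lambda$ and $r+\Theta\lambda\ln\lambda$ are convex. Therefore $\Phi-\theta\,\Ent$ and $\Theta\,\Ent-\Phi$ are both convex on $\Adm$. For $Q_0,Q_1\in\Adm$ and $Q_\varepsilon=(1-\varepsilon)Q_0+\varepsilon Q_1$, this reads
\begin{equation}\label{mix}
\theta J_\varepsilon\le(1-\varepsilon)\Phi(Q_0)+\varepsilon\Phi(Q_1)-\Phi(Q_\varepsilon)\le\Theta J_\varepsilon,
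\end{equation}
where
$$J_\varepsilon=(1-\varepsilon)\Ent(Q_0)+\varepsilon\Ent(Q_1)-\Ent(Q_\varepsilon)=(1-\varepsilon)H(Q_0|Q_\varepsilon)+\varepsilon H(Q_1|Q_\varepsilon).$$

\emph{Existence.} Let $a$ be as in (C). Since $r(0+)=0$ and $r(\lambda)/\lambda$ is decreasing, $\psi(\lambda)=a+c\lambda-r(\lambda)$ is nonnegative for $c$ large enough. We have
\begin{equation}\label{lsc}
\Phi(Q)=\E_Q[C-a\tau_N]+\Psi_\psi(Q)-cN,
\end{equation}
so $\Phi$ is bounded below. By \eqref{mix} with $\varepsilon=\frac12$ and Pinsker's inequality, the densities of a minimizing sequence form a Cauchy sequence in $L^1$. Let $P$ be the limit law.

Along a subsequence, all the $f_j$ and $\bar f_j$ converge almost everywhere. By Fatou's lemma, the right-hand side of \eqref{lsc} at $P$ is at most $\inf_\Adm\Phi$. Since $C-a\tau_N\ge a\tau_N-b$, both $\tau_N$ and $C$ are $P$-integrable, and so are the $\delta_j^+$. As $\Psi_\psi(P)=a\E_P\tau_N+cN-\sum_j\E_P\delta_j$ is finite, the $\delta_j$ are integrable. Thus $P\in\Adm$, and $P$ is optimal.

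\emph{Proof of (i) and of uniqueness.} Take $Q_0=P$ and $Q_1=Q$ in \eqref{mix}. Since $\Phi(Q_\varepsilon)\ge\Phi(P)$, we get $R(Q)\ge\theta H(Q|Q_\varepsilon)$. Let $\varepsilon\to0$. The lower semicontinuity of relative entropy gives $R(Q)\ge\theta H(Q|P)$, which also proves uniqueness.

Now let $dQ/dP$ be bounded. For small $\varepsilon$, $Q_0=(P-\varepsilon Q)/(1-\varepsilon)$ is a probability measure whose density with respect to $P$ is $1+O(\varepsilon)$ uniformly. Hence $Q_0\in\Adm$ and $H(Q_0|P)=O(\varepsilon^2)$. With $Q_1=Q$ we have $Q_\varepsilon=P$, and \eqref{mix} gives
$$\varepsilon R(Q)\le(1-\varepsilon)R(Q_0)+\varepsilon R(Q)\le\varepsilon\,\Theta H(Q|P)+O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$.

\emph{Proof of (ii).} If $Q(B)=1$ then $H(Q|P)\ge-\ln P(B)$, with equality for $Q=P(\cdot\,|B)$. Apply (i).

\emph{Proof of (iii).} We may assume that $P(B_0)P(B_1)>0$. Let $\tau^0$ and $\tau^1$ be clocks of $P(\cdot\,|B_0)$ and $P(\cdot\,|B_1)$. The law $Q$ of $(1-t)\tau^0+t\tau^1$ satisfies $Q(B)=1$. By (i) and Proposition 2,
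$$-\theta\ln P(B)\le R(Q)\le-\Theta\big((1-t)\ln P(B_0)+t\ln P(B_1)\big).$$

\emph{Proof of (iv).} By \eqref{p}, the function $p(x)-\theta\ln x$ is concave. Hence
$$2p\Big(\frac{x_j+x_j'}2\Big)-p(x_j)-p(x_j')\ge-\theta\ln(1-z_j^2)\ge\theta z_j^2 .$$
By \eqref{clock}, the left-hand side of (iv) is therefore at most $\Phi(P)+\Phi(Q)-2\Phi(Q')$, where $Q'$ is the law of $(\tau+\tau')/2$. Since $\Phi(Q')\ge\Phi(P)$, the result follows.\qed

\medskip\noindent\textbf{Proof of Corollary 1:}

We may assume that $\E_PY>0$. Let $v=4^{\Theta/\theta}\E_PY$, so that $P(Y>v)\le4^{-\Theta/\theta}\le\frac14$. Take $B_0=\{Y\le v\}$, $B_1=\{Y>uv\}$ and $t=2/(u+1)$. On $(1-t)B_0+tB_1$ we have $Y>tuv-(1-t)v=v$. Theorem 1(iii) then gives $\frac14\ge\frac34P(B_1)^t$.\qed

\medskip\noindent\textbf{Proof of Theorem 2:}

\emph{The case $\xi=0$.} Let $P$ have density $e^{-kC}/Z_0(0)$. It is admissible, because $e^{-kC}$ and $Ce^{-kC}$ are bounded on the bounded set $\D$. Since $k\delta_j=\ln(A/\lambda_j)$, equation \eqref{ent} gives
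$$k\Phi(Q)=H(Q|P)-\ln\big((A/e)^NZ_0(0)\big).$$
Hence $P$ is optimal. Its intensity after $n$ fills is $Z_{n+1}(t;\tau_1,\dots,\tau_n,t)/Z_n(t;\tau_1,\dots,\tau_n)$, which is \eqref{quote}.

\emph{The case $\xi>0$.} We must minimize $\E[e^{\gamma C}\prod_j(\lambda_j/A)^\xi]$. Set $w_n=\eta^{N-n}Z_n(\tau_n;\tau_1,\dots,\tau_n)$. Then $w_N^{-\xi}=e^{\gamma C}$ and $w_n=\eta\int_{\tau_n}^Tw_{n+1}\,d\tau_{n+1}$.

Fix the first $n$ fills, and let $F$ be the conditional distribution function of the next one. The function $y=F'(1-F)^{-\xi/(1+\xi)}$, set to $0$ where $F=1$, has integral $1+\xi$. By H\"older's inequality,
$$\E\Big[\Big(\frac{\lambda_{n+1}}A\Big)^\xi w_{n+1}^{-\xi}\,\Big|\,\tau_1,\dots,\tau_n\Big]=A^{-\xi}\int y^{1+\xi}w_{n+1}^{-\xi}\ge A^{-\xi}(1+\xi)^{1+\xi}\Big(\int w_{n+1}\Big)^{-\xi}=w_n^{-\xi}.$$
Equality holds exactly when $y$ is proportional to $w_{n+1}$, that is, when
$$1-F(t)=\Big(\int_t^Tw_{n+1}\Big/\int_{\tau_n}^Tw_{n+1}\Big)^{1+\xi}.$$
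The intensity is then $(1+\xi)w_{n+1}(t)/\int_t^Tw_{n+1}$, which is \eqref{quote}. By backward induction the minimum is $w_0^{-\xi}$, so the optimal value of \eqref{cara} is $\frac1k\ln w_0$.

\emph{The algorithm.} We use two classical results. Consider a convex body in $\mathbb R^m$ given by a membership oracle, with a known inner ball of radius $\rho_1$ and a known outer ball of radius $\rho_2$.
\begin{itemize}
\item A point of the body that minimizes a coordinate within $\varepsilon$ can be found in time polynomial in $m$, $\ln(\rho_2/\rho_1)$ and $\ln(\rho_2/\varepsilon)$ \cite{GLS}.
\item Its volume can be computed within a factor $1+\varepsilon$, with probability $1-\zeta$, in time polynomial in $m$, $\ln(\rho_2/\rho_1)$, $1/\varepsilon$ and $\ln(1/\zeta)$ \cite{DFK}.
\end{itemize}

It suffices to compute each of the two integrals in \eqref{quote} within a factor $1+O(\varepsilon)$. Factor out the terms of \eqref{cost} that do not involve the $m\le N$ integration variables, and map the domain affinely onto the standard simplex $\Sigma$. Add the constant $k|\mu|NT$ to what remains of $kC$. We are left with $\int_\Sigma e^{-V}$, where $V\ge0$ is convex. Let $\Sigma'$ be the simplex of half the size with the same barycenter. On $\Sigma'$, each future fill is at a distance at least $(T-t)/(2N+2)$ from all earlier fills, so $V\le\bar V$ there.

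The first result, applied to $\{(y,v):y\in\Sigma,\ V(y)\le v\le\bar V+2\}$, gives a point $y_0$ with $V(y_0)\le\inf V+\varepsilon$. Let $v_0=V(y_0)+\varepsilon$ and $\Omega_v=\{V\le v\}$. For $v\ge v_0$, the set $\Omega_v$ contains $(1-\rho)y_0+\rho\Sigma'$ with $\rho=\varepsilon/(1+\bar V)$. The second result therefore applies to its volume $|\Omega_v|$.

Within a factor $e^{2\varepsilon}$, our integral equals
$$\int_\Sigma e^{-\max(V,v_0)}=\int_{v_0}^\infty e^{-v}|\Omega_v|\,dv .$$
By convexity, $\Omega_{v_0+u}-y_0\subset(1+u/\varepsilon)(\Omega_{v_0}-y_0)$, so $|\Omega_{v_0+u}|\le(1+u/\varepsilon)^m|\Omega_{v_0}|$. Truncating at $u=O(m\ln(m/\varepsilon))$ thus causes a relative error of at most $\varepsilon$. Since $|\Omega_v|$ is nondecreasing, a Riemann sum with step $\varepsilon$ adds a relative error $O(\varepsilon)$. Only polynomially many volumes are needed, and a union bound concludes the proof.\qed

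\medskip\noindent\textbf{Proof of Theorem 3:}

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $s$, $\beta$ and $\Theta/\theta$. Let
$$K=gN^2L^{-s}=\Theta N^2/\omega^2 .$$
The hypothesis $N\ge\omega^2$ means that $\Theta N\le K$. Write $\Delta_{ij}=\tau_j-\tau_i$ and $C=I+\ell$, where
$$I=g\sum_{i<j}\Delta_{ij}^{-s},\qquad\ell=\phi\sum_j(2(N-j)+1)\tau_j=\phi\int q_t^2\,dt.$$
Set $n_1=\lfloor\beta N\rfloor$, $n_2=n_1+\lfloor(N-n_1)/3\rfloor$ and $n_3=2n_2-n_1$. For $N\ge N_0$, the four numbers $n_1$, $n_2-n_1$, $n_3-n_2$ and $N-n_3$ are at least $4$ and are $\gtrsim N$. Throughout, $\tau$ is a clock of $P$.

\emph{Step 1: the time scale.} Since $L\le T$, the times $\tau_j/2+jL/(2N)$ form an admissible clock. Its impact cost is at most $g\sum_{i<j}((j-i)L/2N)^{-s}\lesssim K$. Its inventory cost is at most $\ell(\tau)/2+\phi N^2L/2\le\ell(\tau)/2+K/2$. By \eqref{p}, each of its quotes is lower than that of $\tau$ by at most $\Theta\ln2$. The optimality of $P$ gives
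\begin{equation}\label{apriori}
\E I+\E\ell\lesssim K .
\end{equation}

By the definition of $L$, either $T\le2L$ or $\phi\ge gL^{-1-s}/2$. In the second case we use $\ell\ge\phi(N-n_3)^2\tau_{n_3}$. In both cases, $m_{n_3}\lesssim L$.

For $n_1/2\le n\le n_1$ we have $I\ge g\binom n2\tau_n^{-s}$ and $I\ge g\binom{N-n}2(T-\tau_n)^{-s}$. By \eqref{apriori} and Markov's inequality, a median $\tilde m_n$ of $\tau_n$ satisfies
\begin{equation}\label{med}
\tilde m_n\gtrsim L,\qquad T-\tilde m_n\gtrsim L .
\end{equation}
Since $m_n\ge\tilde m_n/2$, statement (i) follows.

\emph{Step 2: test strategies.} Let $Y$ be a nonzero linear form on $\mathbb R^N$, and let $\tilde Y$ be a median of $Y(\tau)$. Let $Q$ have density $\frac32$ on $\{Y<\tilde Y\}$ and $\frac12$ on $\{Y>\tilde Y\}$ with respect to $P$. Let $\tau'$ be a clock of $Q$, and set $u=\tau-\tau'$. Then $\E Y(u)=\frac12\E|Y(\tau)-\tilde Y|$, so that
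\begin{equation}\label{test}
\E|Y(\tau)-\E Y(\tau)|\le4\,\E Y(u).
\end{equation}
We have $H(Q|P)\le\frac14$, hence $R(Q)\le\Theta/4$. Since $G''(t)=s(s+1)gt^{-2-s}$ is decreasing, Theorem 1(iv) gives
\begin{equation}\label{energy}
\E\,\En\lesssim\Theta,\qquad\sum_j\E z_j^2\lesssim1,\qquad\text{where}\quad\En=g\sum_{i<j}\frac{(u_j-u_i)^2}{\max(\Delta_{ij},\Delta'_{ij})^{2+s}} .
\end{equation}

\emph{Step 3: relative displacements.} Let $J$ and $J'$ be two nonempty intervals of indices, with $J'$ immediately after $J$. Suppose that $U=\tau_{\max J'}-\tau_{\min J}$ has mean at most $d$. Apply Step 2 to
$$Y_{J,J'}(\tau)=\frac2{|J|+|J'|}\sum_{i\in J,\ j\in J'}(\tau_j-\tau_i),$$
and let $U'$ be the value of $U$ for $\tau'$. The Cauchy--Schwarz inequality and $2\sqrt{|J||J'|}\le|J|+|J'|$ give
$$|Y_{J,J'}(u)|\le(\En/g)^{1/2}\max(U,U')^{1+s/2}.$$
By Corollary 1, $\E U^{2+s}\lesssim d^{2+s}$. The same holds for $U'$, because $dQ/dP\le\frac32$. By \eqref{test} and \eqref{energy},
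\begin{equation}\label{haar}
\E|Y_{J,J'}(\tau)-\E Y_{J,J'}(\tau)|\lesssim(\Theta/g)^{1/2}d^{1+s/2}.
\end{equation}
This bound does not involve the sizes of $J$ and $J'$. We therefore need no regularity of the mean schedule.

For $l\ge0$, cut $(0,m_{n_2}]$ into $2^l$ equal half-open intervals. Group the indices $n\le n_2$ according to the interval that contains $m_n$. These partitions are nested. They consist of singletons for large $l$, because $m_n$ is strictly increasing.

Let $\pi^l\in\mathbb R^{n_2}$ be obtained by averaging $(\tau_n-m_n)_{n\le n_2}$ over each group of level $l$. A group that does not split at level $l+1$ contributes nothing to $\|\pi^{l+1}-\pi^l\|_1$. A group that splits into $J$ and $J'$ contributes exactly $|Y_{J,J'}(\tau)-\E Y_{J,J'}(\tau)|$. There are at most $2^l$ groups, and \eqref{haar} applies with $d=2^{-l}m_{n_2}\lesssim2^{-l}L$. Let $\bar\pi$ be the common value of the coordinates of $\pi^0$. Since $s>0$,
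\begin{equation}\label{rel}
\E\sum_{n\le n_2}|\tau_n-m_n-\bar\pi|\lesssim(\Theta/g)^{1/2}\sum_{l\ge0}2^l(2^{-l}L)^{1+s/2}\lesssim\omega L .
\end{equation}

\emph{Step 4: the common displacement.} The impact cost is invariant under translation, so $\En$ does not control $\bar\pi$ directly. We show that if the first fills could be advanced cheaply, the time saved could be used to improve on $P$.

Apply Step 2 to $Y(\tau)=\sum_{j\le n_2}\tau_j$, and set $v_j=u_j^+=\tau_j-\min(\tau_j,\tau_j')$. By \eqref{test},
\begin{equation}\label{com}
n_2\,\E|\bar\pi|\le4\,\E\sum_{j\le n_2}v_j .
\end{equation}
For $1\le n\le n_3$, define
$$\hat\tau^n_j=\tau_j-\tfrac12v_{\min(j,n)},\qquad\check\tau^n_j=\hat\tau^n_j+\frac{v_n}{2T}(\tau_j-\tau_n)^+,$$
where the last term is $0$ if $T=\infty$.

The sequence $\min(\tau_j,\tau_j')$ is increasing in $j$. Hence the distances $\hat\tau^n_j-\hat\tau^n_i$ are at least $\Delta_{ij}/2$, and those of $\check\tau^n$ are at least as large as those of $\hat\tau^n$. Moreover $0<\check\tau_j^n\le\tau_j$, and $\check\tau^n_j$ depends only on $e_1,\dots,e_j$ and is strictly increasing in $e_j$. Its derivative in $e_j$ is $x_j$ or $(x_j+x_j')/2$ if $j\le n$, and is $(1+v_n/2T)x_j$ if $j>n$. Thus $\check\tau^n$ is an admissible clock. We compare it with $\tau$ and average over $n$.

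There are two gains. The inventory cost decreases:
$$\ell(\tau)-\ell(\check\tau^n)\ge\phi(N-n_3)\sum_{j\le n}v_j .$$
If $T<\infty$, passing from $\hat\tau^n$ to $\check\tau^n$ multiplies the distances between the last $N-n$ fills by $1+v_n/2T\le\frac32$. These distances are at most $T$, so
$$I(\hat\tau^n)-I(\check\tau^n)\gtrsim gN^2T^{-1-s}v_n .$$
This inequality is trivial if $T=\infty$. Since $n_3-n_2\gtrsim N$, the sum of the two gains, averaged over $n\le n_3$, is
\begin{equation}\label{gain}
\gtrsim N(\phi+gT^{-1-s})\sum_{j\le n_2}v_j=\frac K{NL}\sum_{j\le n_2}v_j .
\end{equation}

There are also two losses. The first comes from the quotes. By \eqref{p},
$$p(x_j)-p\Big(\frac{x_j+x_j'}2\Big)\le\Theta\ln^+(1+z_j)\le\Theta|z_j|.$$
By \eqref{energy}, the expected total of these terms is $\lesssim\Theta\sqrt N\le\sqrt{\Theta K}$.

The second loss is $I(\hat\tau^n)-I(\tau)$. Let $d_{ij}=(u_j-u_i)^+$ for $i<j$, and $d_{ij}=0$ for $i\ge j$. For $i<j$ we have $v_j-v_i\le d_{ij}$. If $d_{ij}>0$ then $\Delta_{ij}>\Delta'_{ij}$, so $g\sum_{i<j}d_{ij}^2\Delta_{ij}^{-2-s}\le\En$. By the mean value theorem and the Cauchy--Schwarz inequality,
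$$I(\hat\tau^n)-I(\tau)\le2g\sum_{i<j}\frac{d_{i,\min(j,n)}}{\Delta_{ij}^{1+s}}\le2\sqrt{I(\tau)\,\En_n},\qquad\text{where}\quad\En_n=g\sum_{i<j}\frac{d_{i,\min(j,n)}^2}{\Delta_{ij}^{2+s}} .$$
The pairs with $j\le n$ contribute at most $\En$ to $\En_n$, and those with $i\ge n$ contribute nothing. For $i<n<j$ we have $\Delta_{ij}\ge\Delta_{in}$. Hence
$$\En_n\le\En+Ng\sum_{i<n}\frac{d_{in}^2}{\Delta_{in}^{2+s}},\qquad\text{and so}\qquad\frac1{n_3}\sum_{n\le n_3}\En_n\le\Big(1+\frac N{n_3}\Big)\En .$$
By \eqref{apriori} and \eqref{energy}, the expectation of the second loss, averaged over $n$, is $\lesssim\sqrt{\Theta K}$.

Since $P$ is optimal, the expected gains cannot exceed the expected losses. By \eqref{gain},
$$\E\sum_{j\le n_2}v_j\lesssim NL\sqrt{\Theta/K}=\omega L .$$
Together with \eqref{rel} and \eqref{com}, this gives
\begin{equation}\label{all}
\E\sum_{n\le n_2}|\tau_n-m_n|\lesssim\omega L .
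\end{equation}

\emph{Step 5: proof of (ii).} Let $\nu_t=N-q_t$ and $\bar\nu_t=N-\bar q_t$. For $t\le L_\beta$ we have $\bar\nu_t\le n_1$, and therefore
$$|\nu_t-\bar\nu_t|\le\frac N{n_2-n_1}\,|\min(\nu_t,n_2)-\bar\nu_t|\lesssim\sum_{n\le n_2}|1_{\tau_n\le t}-1_{m_n\le t}| .$$
Integrating and using (i), we obtain $\Err(\bar q)\lesssim L^{-1}\sum_{n\le n_2}|\tau_n-m_n|$. The bound on the mean follows from \eqref{all}, and the bound on the tail then follows from Corollary 1.

\emph{Step 6: proof of (iii).} Let $\chi(t)=t(1-t/T)$, with $\chi(t)=t$ if $T=\infty$, so that $|\chi'|\le1$ on $(0,T)$. For $0<\varepsilon\le\frac12$, the maps $t\mapsto t\pm\varepsilon\chi(t)$ are increasing bijections of $(0,T)$. Applying them to every $\tau_j$ gives two admissible clocks, with laws $Q_+$ and $Q_-$.

In $R(Q_+)+R(Q_-)$ the linear cost cancels. Each $\Delta_{ij}$ and each $x_j$ is multiplied by $1+\varepsilon\rho$ in one clock and by $1-\varepsilon\rho$ in the other, for some $|\rho|\le1$. Taylor's formula, \eqref{p} and \eqref{apriori} give
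$$R(Q_+)+R(Q_-)\lesssim\varepsilon^2(\E I+\Theta N)\lesssim\varepsilon^2K .$$
Take $\varepsilon=c_0\,\omega/N$ with $c_0\le\frac12$, so that $\varepsilon^2K=c_0^2\Theta$. If $c_0$ is small enough, Theorem 1(i) gives $H(Q_\pm|P)\le\frac18$. By Pinsker's inequality, $|Q_\pm(B)-P(B)|\le\frac14$ for every Borel set $B$.

Let $n_1/2\le n\le n_1$, let $F_n$ be the distribution function of $\tau_n$ under $P$, and set $d_n=\varepsilon\chi(\tilde m_n)$. By \eqref{med}, $d_n\gtrsim\omega L/N$. Since $\tilde m_n\pm d_n$ is a median of $\tau_n$ under $Q_\pm$,
$$F_n(\tilde m_n-d_n)\ge\tfrac14,\qquad F_n(\tilde m_n+d_n)\le\tfrac34 .$$
We claim that
\begin{equation}\label{low}
\int_0^{L_\beta}\min(F_n,1-F_n)\,dt\ge\frac{d_n}4 .
\end{equation}
If $\tilde m_n\le L_\beta$, it suffices to integrate over $[\tilde m_n-d_n,\tilde m_n]$. Otherwise $m_n\le L_\beta<\tilde m_n$, and $F_n\le\frac12$ on $[0,L_\beta]$. The integral is then at least $\int_0^{m_n}F_n=\E(m_n-\tau_n)^+=\E(\tau_n-m_n)^+\ge d_n/4$.

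Finally, $y\mapsto\E|\nu_t-y|$ attains its minimum at an integer $y\in[0,N]$. For such an integer, $|\nu_t-y|=\sum_n|1_{\tau_n\le t}-1_{n\le y}|$. Hence, for every deterministic curve,
$$\E|q_t-y_t|\ge\sum_n\min(F_n(t),1-F_n(t)).$$
Sum \eqref{low} over $n_1/2\le n\le n_1$ and divide by $L_\beta\lesssim L$. This gives $\E\,\Err(y)\gtrsim\omega$.\qed

\medskip\noindent\textbf{Proof of Corollary 2:}

Let $t_i=(i-\rho)L_\beta/M$ and $a_i=\E_P|q_{t_i}-\bar q_{t_i}|$. The average of $\frac1M\sum_ia_i$ over $\rho\in(0,1)$ is $\E_P\,\Err(\bar q)$. We can therefore choose $\rho$ so that $\frac1M\sum_ia_i\le c_2\omega$.

Compare the law of the integer $q_{t_i}-\bar q_{t_i}$ with the law on $\mathbb Z$ proportional to $e^{-|n|/(1+a_i)}$. This shows that its Shannon entropy is at most $1+\ln(3+2a_i)$. By subadditivity and concavity, the entropy of $(q_{t_1},\dots,q_{t_M})$ is at most
$$\bar H=M\big(1+\ln(3+2c_2\omega)\big).$$
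The most likely value $(y_1,\dots,y_M)$ of this vector has probability at least $e^{-\bar H}$. Let $Q$ be $P$ conditioned on that value. Theorem 1(i) gives $R(Q)\le\Theta\bar H$.\qed

\begin{thebibliography}{99}

\bibitem{ABDNT} E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman, and S. Tuschmann. Fredholm approach to nonlinear propagator models. Preprint, 2025.

\bibitem{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3(2):5--39, 2000.

\bibitem{AS} M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. \emph{Quantitative Finance}, 8(3):217--224, 2008.

\bibitem{BBNT} A. Barzykin, R. Boyce, E. Neuman, and S. Tuschmann. Optimal execution with passive market impact. arXiv:2607.28323, 2026.

\bibitem{BL} E. Bayraktar and M. Ludkovski. Liquidation in limit order books with controlled intensity. \emph{Mathematical Finance}, 24(4):627--650, 2014.

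\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem{BEY} P. Bourgade, L. Erd\H{o}s, and H.-T. Yau. Universality of general $\beta$-ensembles. \emph{Duke Mathematical Journal}, 163(6):1127--1190, 2014.

\bibitem{Bou} J. Boursier. Optimal local laws and CLT for the circular Riesz gas. arXiv:2112.05881.

\bibitem{BDM} A. Budhiraja, P. Dupuis, and V. Maroulas. Variational representations for continuous time processes. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 47(3):725--747, 2011.

\bibitem{CJ} \'A. Cartea and S. Jaimungal. Optimal execution with limit and market orders. \emph{Quantitative Finance}, 15(8):1279--1291, 2015.

\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem{DFK} M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.

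\bibitem{GvR} G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science}, 40(8):999--1020, 1994.

\bibitem{Gat} J. Gatheral. No-dynamic-arbitrage and market impact. \emph{Quantitative Finance}, 10(7):749--759, 2010.

\bibitem{GSS} J. Gatheral, A. Schied, and A. Slynko. Transient linear price impact and Fredholm integral equations. \emph{Mathematical Finance}, 22(3):445--474, 2012.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}, Chapter 4. Springer, 1988.

\bibitem{GL} O. Gu\'eant and C.-A. Lehalle. General intensity shapes in optimal liquidation. \emph{Mathematical Finance}, 25(3):457--495, 2015.

\bibitem{GLFT} O. Gu\'eant, C.-A. Lehalle, and J. Fernandez-Tapia. Optimal portfolio liquidation with limit orders. \emph{SIAM Journal on Financial Mathematics}, 3(1):740--764, 2012.

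\bibitem{HLS} Y. Hafsi, F. Lillo, and G. Szymanski. Calibration of passive market impact with a queue-sensitive propagator model. arXiv:2610.38442, 2026.

\bibitem{Kn} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Mathematical Journal}, 4:39--52, 1957.

\bibitem{Mc} R. J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128(1):153--179, 1997.

\bibitem{ORS} Y. Ouazzani Chahdi, M. Rosenbaum, and G. Szymanski. A theory of passive market impact. Preprint, 2024.

\bibitem{Ta} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3):587--600, 1996.

\bibitem{Yu} F. Yu. Explicit signal-adaptive sequential optimal execution quotes. arXiv:2605.24242, 2026.

\end{thebibliography}

\end{document}
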